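# Sharp Conditions and Rates for the Convergence of Adam and RMSProp

Claude

*Autonomous unpublished manuscript*

## Abstract

Zou, Shen, Jie, Zhang and Liu gave a sufficient condition for Generic Adam to converge when the stochastic gradients have bounded second moments. We extend their theorem to unbounded gradients, to non-monotone parameters, and to noise with a bounded $p$-th moment for any $p\in(1,\infty]$. For $p>2$ we also improve the rate. For base learning rates of order $t^{-s}$ and second-moment parameters with $1-\theta_t$ of order $t^{-r}$, where $0<s<1$ and $0<r\le1$, we prove matching lower bounds in dimension three. This determines the worst-case exponent for every $p$. In particular, the threshold $p=4/3$ in recent heavy-tailed analyses cannot be lowered: below it, every schedule in this family, including AdaGrad, fails to converge on some fixed smooth problem.

## 1 Introduction

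We consider the non-convex stochastic problem
$$\min_{x\in\mathbb R^d} f(x),$$
where $f$ is smooth and is accessed through unbiased stochastic gradients $g_t$. Adam [2] and RMSProp divide a base learning rate $\alpha_t$ by the root of a moving average of $g_t^2$, which has decay parameter $\theta_t$. The division biases the step, and the methods can diverge when $\theta_t$ is constant [3]. Earlier work on which parameters give convergence, and how fast, falls into four groups. Throughout, rates refer to the square of the gradient norm.

**(C1) Bounded stochastic gradients.** Zou et al. [1] assume bounded second moments and essentially monotone parameters. They prove
$$\big(\mathbb E\|\nabla f(x_\tau)\|^{4/3}\big)^{3/2}\le\frac{C+C'\sum_{t\le T}\alpha_t\sqrt{1-\theta_t}}{T\alpha_T}\tag{1}$$
for a uniformly random $\tau\le T$. The term $\sqrt{1-\theta}$ also appears in the analysis of Défossez et al. [4], although they assume almost surely bounded gradients.

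**(C2) Variance conditions.** Wang et al. [5] and Jin et al. [6, 7] allow unbounded gradients. They obtain the rate $T^{-1/2}$, up to logarithms, when the moving average remembers a constant fraction of the run. Zhang et al. [8] allow a shorter memory, with bounds that depend on a fixed constant added to the denominator.

**(C3) Heavy tails.** For noise with a bounded $p$-th moment, $p\le2$, Liu [9] proves the rate $T^{-(3p-4)/(2p)}$ for AdaGrad, up to logarithms. This bound is vacuous for $p\le4/3$. Results for Adam use relaxed notions of stationarity [10, 11] or Hölder smoothness [12]. Kim and Fan [13] reach the minimax rate by adding large, tuned constants to the denominators and letting the momentum tend to one.

**(C4) Lower bounds.** Yu et al. [14] ask whether Adam is effective under heavy tails. Liu [9] proves a lower bound for AdaGrad with exponent $2(p-1)/(3p-2)$ and suspects that it is not tight. Kim and Fan [13] obtain the exponent $(p-1)/p$ for every scalar tuning, in the $\ell_1$ norm and in a dimension that grows with $T$. Both exponents are positive for all $p>1$, so neither decides whether convergence fails below $4/3$.

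Our contributions are as follows.

1. We generalize (1) to all $p\in(1,\infty]$, without bounded gradients or monotone parameters (Theorem 2).
2. For $p>2$ we replace $\sqrt{1-\theta_t}$ by a smaller quantity (Theorem 3). With bounded noise and $\alpha_t\asymp1-\theta_t\asymp t^{-1/2}$, the exponent improves from $1/4$ to $1/3$.
3. We determine the exact worst-case exponent of power schedules (Theorems 6 and 7). It follows that the exponents of [1] and [9] are optimal under their moment assumptions, and that convergence fails for $p<4/3$.

## 2 Generic Adam

We study the algorithm of [1] unchanged. Operations on vectors are coordinate-wise, and the parameters are deterministic.

> **Algorithm 1 (Generic Adam).** Choose $x_1$ and $\epsilon>0$. Set $m_0=0$ and $v_0=(\epsilon,\dots,\epsilon)$. For $t=1,2,\dots$, sample $g_t$ and set
> $$v_t=\theta_tv_{t-1}+(1-\theta_t)g_t^2,\qquad m_t=\beta_tm_{t-1}+(1-\beta_t)g_t,\qquad x_{t+1}=x_t-\alpha_t\frac{m_t}{\sqrt{v_t}}.$$

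RMSProp is the case $\beta_t=0$. If also $\theta_t=t/(t+1)$ and $\alpha_t\propto(t+1)^{-1/2}$, we get AdaGrad with its stabilizer under the root. We write
$$\rho_t=1-\theta_t,\quad\chi_t=\frac{\alpha_t}{\sqrt{\rho_t}},\quad\Theta_{t,i}=\prod_{j=i+1}^t\theta_j,\quad Q_{t,i}=\frac{\alpha_t\prod_{j=i+1}^t\beta_j}{\alpha_i\sqrt{\Theta_{t,i}}}.$$

### 2.1 Self-Normalized Perspective

Let $u_t=\sqrt{\rho_t}\,g_t/\sqrt{v_t}$. Its coordinates lie in $(-1,1)$, however heavy the noise is. Each step can be written in terms of these variables alone.

**Proposition 1.** *The step $\delta_t=x_t-x_{t+1}$ satisfies*
$$\delta_t=\sum_{i=1}^t(1-\beta_i)\,Q_{t,i}\Big(\prod_{j=i+1}^t\sqrt{1-u_j^2}\Big)\chi_iu_i.\tag{2}$$

## 3 Main Results

Let $\mathbb E_t$ denote expectation conditional on the history before $g_t$ is sampled. We make the following assumptions.

- **(A1)** $f(x_1)-\inf f\le\Delta<\infty$.
- **(A2)** $\nabla f$ is $L$-Lipschitz.
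- **(A3)** $\mathbb E_tg_t=\nabla f(x_t)$.
- **(A4)** $(\mathbb E_t\|g_t-\nabla f(x_t)\|^p)^{1/p}\le\sigma$ for some $\sigma>0$ and $p\in(1,\infty]$. For $p=\infty$ this is an almost sure bound.

The parameters satisfy two restrictions.

- **(R1)** $\alpha_t>0$, $0\le\beta_t\le\beta<1$ and $0<\underline\theta\le\theta_t<1$.
- **(R2)** $Q_{t,i}\le C_0\gamma^{t-i}$ for all $i\le t$, where $0<\gamma<1$.

Fix a horizon $T$ and put $q=\min\{p,2\}$. Let $G$ be any deterministic bound on $\max_{t\le T}\|\nabla f(x_t)\|$. This is not an extra assumption, since by (2) we may always take
$$G=\sqrt{2L\Delta}+\frac{C_0L\sqrt d}{1-\gamma}\sum_{t\le T}\chi_t.$$
Define
$$S=\sqrt\epsilon+\sigma+\sigma\max_{t\le T}\Big(\sum_{i\le t}(\rho_i\Theta_{t,i})^{q/2}\Big)^{1/q},\qquad K=\max_{i\le T}\frac{\rho_i}{\alpha_i}\sum_{t=i}^T\alpha_t\sqrt{\Theta_{t,i}}.$$
For $p\ge2$ we have $S\le\sqrt\epsilon+2\sigma$. For a non-negative sequence $z$, put $z_t^*=\max_{t\le j\le T}z_j$ and
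$$\mathcal B_T(z)=\Lambda z_1^*+\sum_{t\le T}\rho_tz_t^*,\qquad\Lambda=1+\log\frac{S+G}{\sqrt\epsilon}.$$
Let $\tau\in\{1,\dots,T\}$ be independent of the run, and let $A>0$ satisfy $\mathbb P(\tau=t)\le\alpha_t/A$ for all $t$. For uniform $\tau$ we take $A=T\min_{t\le T}\alpha_t$.

**Theorem 2.** *Assume (A1)–(A4) and (R1)–(R2). Let*
$$\varphi_t=\sigma\rho_t^{1/2-1/q},\qquad\mathcal E_T=\Delta+d\,\mathcal B_T(L\chi^2+\chi\varphi).$$
*Then, with $C$ depending only on $\beta,\underline\theta,C_0,\gamma$,*
$$\big(\mathbb E\|\nabla f(x_\tau)\|\big)^2\le C\,\frac{\mathcal E_T}A\Big(S+K\frac{\mathcal E_T}A\Big),\tag{3}$$
$$\Big(\mathbb E\|\nabla f(x_\tau)\|^{\frac{2q}{q+1}}\Big)^{\frac{q+1}q}\le C\,(S+G)\,\frac{\mathcal E_T}A.\tag{4}$$

**Theorem 3.** *Suppose in addition that $p>2$, and that real numbers $n_t$ satisfy the following conditions.*

- ***(W1)** $n_1=1$, $n_t$ is non-decreasing, and $n_t/t$ is non-increasing.*
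- ***(W2)** $\rho_t\le C_1\rho_j\Theta_{t,j}$ whenever $t-n_t/2<j\le t$.*
- ***(W3)** $L\chi_tn_t^{3/2-1/p}\le C_1\sigma$.*

*Then (3) and (4) hold with $\varphi_t=\sigma n_t^{1/p-1/2}\log(e/\rho_t)$, and with $C$ depending also on $C_1$.*

**Remark 4.** Theorem 2 contains (1). The proof in [1] uses $\mathbb E_t\|g_t\|^2\le G^2$, which gives (A4) with $p=2$ and $\sigma=G$. The restrictions in [1] imply (R1), (R2), $\chi_t^*=O(\chi_t)$ and $\alpha_T=O(\min_{t\le T}\alpha_t)$. Hence $\mathcal E_T=O(1+\sum_t\alpha_t\sqrt{\rho_t})$, and (4) becomes (1). In (3), both $G$ and $1/\epsilon$ enter only through a logarithm.

**Corollary 5.** *Let $p=\infty$, $\alpha_t=\alpha$ and $\theta_t=1-\rho\ge\underline\theta>\beta^2$, with $L\alpha\le\sigma\sqrt\rho$. For uniform $\tau$,*
$$\limsup_{T\to\infty}\big(\mathbb E\|\nabla f(x_\tau)\|\big)^2\le C\Phi\,(\sigma+\sqrt\epsilon+\Phi),\qquad\Phi=d\big(\sigma\rho+(\sigma^2L\alpha\rho)^{1/3}\big)\log\frac e\rho.$$

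For small $\alpha$ the residual is thus $O(\rho\log(e/\rho))$, whereas [1, 4] give $O(\sqrt\rho)$.

### 3.1 Exact Convergence Rate of Generic Adam

A *power schedule* has $0\le\beta_t\le\beta<1$, $0<\theta_t<1$ and
$$\alpha_t\asymp t^{-s},\qquad\rho_t\asymp t^{-r},\qquad0<s<1,\quad0<r\le1.$$
When $r=1$ we also require $\rho_t\ge1/(t+1)$ for large $t$. Since $\theta_t\to1$, restrictions (R1) and (R2) hold. Bias correction changes $\alpha_t$ by bounded factors, so it is covered. Define
$$\mu=\begin{cases}\min\{1-s,\ s,\ r(1-\frac1p)\},&p\le2,\\[4pt]\min\{1-s,\ s,\ r(1-\frac1p),\ \frac{pr+(p-2)s}{3p-2}\},&p>2,\end{cases}\qquad w=r\Big(\frac1q-\frac12\Big),\qquad\kappa=\mu-w,$$
taking limits when $p=\infty$.

**Theorem 6.** *Under (A1)–(A4), every power schedule satisfies*
$$\big(\mathbb E\|\nabla f(x_\tau)\|\big)^2=O(T^{-\kappa}\log^2T)$$
*for uniform $\tau$. The constant depends only on the schedule and on $\epsilon,p,\Delta,L,\sigma,d$.*

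**Theorem 7.** *Fix a power schedule, $\epsilon>0$, $p\in(1,\infty]$ and $\eta>0$. There are positive constants $\Delta,L,\sigma,G,c$ for which the following statements hold. An* instance *is a function on $\mathbb R^3$ with $\|\nabla f\|\le G$, together with an oracle $g_t=g(x_t,\xi_t)$ driven by i.i.d. samples $\xi_t$, satisfying (A1)–(A4).*

*(i) If $\kappa\ge0$, then for every $T$ some instance has*
$$\mathbb P\Big(\min_{t\le T}\|\nabla f(x_t)\|^2\ge cT^{-\kappa-\eta}\Big)\ge\tfrac12.$$

*(ii) If $\kappa<0$, then a single instance has*
$$\mathbb P\Big(\inf_{t\ge1}\|\nabla f(x_t)\|^2\ge c\Big)\ge\tfrac12.$$

These bounds concern every iterate, so no rule for selecting an iterate avoids them. The two theorems give the following criterion at once.

**Corollary 8 (Sharp condition).** *For $\mathbb E\|\nabla f(x_\tau)\|\to0$ to hold on every problem satisfying (A1)–(A4), with a power schedule and uniform $\tau$, it is sufficient that $\kappa>0$ and necessary that $\kappa\ge0$.*

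**Remark 9.** The exponent specializes as follows.

- **Light tails.** For $p=\infty$, $\kappa=\min\{1-s,\,s,\,r,\,(r+s)/3\}$. For every $p>2$, $\kappa$ exceeds the exponent $r/2$ of [1] whenever $r/2<\min\{s,1-s\}$.
- **Finite variance.** For $p=2$, $\kappa=\min\{1-s,\,s,\,r/2\}$. The restriction $r\le2s$ of [1] is unnecessary. Our instances satisfy the assumptions of [1], so its exponents for these schedules are optimal.
- **Heavy tails.** For $p<2$, $\kappa\le r(3p-4)/(2p)$, with equality for AdaGrad. For $p>4/3$, the exponent of [9] is therefore exact, and no power schedule improves it. For $p<4/3$, every power schedule fails.

## 4 Insights for Divergence

This section explains the exponent informally. The proofs do not rely on it.

**Errors raise the objective.** Besides the initial gap, three effects supply objective value that the algorithm must later descend. Curvature supplies about $T^{1-2s}$. Rare large gradients, which normalization suppresses, can hide a slope of size $\rho_t^{1-1/p}$. The iterate climbs this slope and gains about $T^{1-s-r(1-1/p)}$. Steeper slopes can be hidden for short periods after $v_t$ has decayed. Smoothness limits how quickly such a slope can appear, and this produces the fourth term of $\mu$. The total supply is about $T^{1-s-\mu}$.

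**Heavy tails slow the descent.** In another coordinate, noise can keep $\sqrt{v_t}$ near $t^w$. A slope $\lambda$ in that coordinate then consumes only about $\lambda^2T^{1-s-w}$. Supply and consumption balance at $\lambda^2=T^{-\kappa}$.

For AdaGrad with $p<2$, the supply is about $T^{1/p-1/2}$ and the consumption is about $\lambda^2T^{1-1/p}$. The supply grows faster exactly when $p<4/3$.

## 5 Conclusions

We generalized the convergence theorem of [1], improved it for light-tailed noise, and found the exact worst-case exponent of power schedules. The upper and lower bounds differ by a factor $T^\eta$ with $\eta$ arbitrarily small, so convergence at $\kappa=0$ remains undecided. The lower bounds use noise whose law depends on the query point. They do not cover $r>1$, $\beta_t\to1$, or a constant permanently added to the denominator.

## References

[1] F. Zou, L. Shen, Z. Jie, W. Zhang, W. Liu. A sufficient condition for convergences of Adam and RMSProp. CVPR, 2019. arXiv:1811.09358.

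[2] D. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

[3] S. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

[4] A. Défossez, L. Bottou, F. Bach, N. Usunier. A simple convergence proof of Adam and Adagrad. TMLR, 2022.

[5] B. Wang, J. Fu, H. Zhang, N. Zheng, W. Chen. Closing the gap between the upper bound and lower bound of Adam's iteration complexity. NeurIPS, 2023.

[6] R. Jin, X. Li, Y. Yu, B. Wang. A comprehensive framework for analyzing the convergence of Adam: Bridging the gap with SGD. arXiv:2410.04458.

[7] R. Jin, Y. Liang, S. Zou. Why Adam can beat SGD: Second-moment normalization yields sharper tails. arXiv:2603.03099.

[8] Q. Zhang, Y. Zhou, S. Zou. Convergence guarantees for RMSProp and Adam in generalized-smooth non-convex optimization with affine noise variance. arXiv:2404.01436.

[9] Z. Liu. Can adaptive gradient methods converge under heavy-tailed noise? A case study of AdaGrad. ICML, 2026. arXiv:2605.18694.

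[10] Z. Liu. Adam converges in nonsmooth nonconvex optimization. arXiv:2606.22326.

[11] Y. Pang. The convergence behavior of Adam under heavy-tailed noise. arXiv:2607.27383.

[12] K. Oowada, H. Iiduka. On the convergence of vanilla Adam under heavy-tailed noise and index sampling. arXiv:2611.03201.

[13] J. Kim, C. Fan. Coordinatewise epsilon for Adam under heavy-tailed noise. arXiv:2611.09596.

[14] D. Yu, H. Tao, Y. Wan, L. Luo, L. Zhang. Open problem: Is AdamW effective under heavy-tailed noise? arXiv:2606.23676.

[15] R. Ward, X. Wu, L. Bottou. AdaGrad stepsizes: Sharp convergence over nonconvex landscapes. ICML, 2019.

[16] R. Jiang, D. Maladkar, A. Mokhtari. Provable complexity improvement of AdaGrad over SGD: Upper and lower bounds in stochastic non-convex optimization. COLT, 2025.

---

# Supplementary Material

Section A proves the lemmas, and Section B deduces the main results.

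**Notations.** Let $h_t=\nabla f(x_t)$ and $\zeta_t=g_t-h_t$. Put $U_t=U_t'+H_t$, where
$$U_t'=\sigma+\Big(\epsilon\Theta_{t,0}+\sum_{i\le t}\rho_i\Theta_{t,i}\|\zeta_i\|^2\Big)^{1/2},\qquad H_t=\Big(\sum_{i\le t}\rho_i\Theta_{t,i}\|h_i\|^2\Big)^{1/2}.$$
Subadditivity of $x^{q/2}$ and the bound $\sum_i\rho_i\Theta_{t,i}\le1$ give, for $i\le t\le T$,
$$(\mathbb E\,U_t'^{\,q})^{1/q}\le S,\qquad H_t\le G,\qquad\sqrt{\Theta_{t,i}}\,U_i\le U_t.\tag{5}$$
By Minkowski's inequality, every coordinate $k$ satisfies
$$\sqrt{v_{t,k}}\le U_t,\qquad\sqrt{\theta_tv_{t-1,k}+\rho_th_{t,k}^2}+\sigma\le U_t.\tag{6}$$
For a fixed coordinate, whose index we suppress, define
$$\Omega_t=(1-\gamma)\sum_{j=t}^T\gamma^{j-t}u_j^2,\qquad\omega_t=\mathbb E_t\Omega_t,\qquad W_t=(1-\beta_t)\sum_{j=t}^TQ_{j,t}\prod_{i=t+1}^j\sqrt{1-u_i^2}.$$
Note that $(1-\gamma)u_t^2\le\Omega_t\le1$.

In Lemmas 10–14, constants depend only on $\beta,\underline\theta,C_0,\gamma,C_1$. In Lemmas 15–17 they may depend on the schedule, $\epsilon$, $p$ and the chosen exponents.

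## A Key Lemmas

### A.1 Lemmas for the upper bounds

The first lemma adapts the logarithmic estimate of [1].

**Lemma 10.** *For deterministic $z_t\ge0$, we have $\sum_{t\le T}z_t\mathbb E\omega_t\lesssim\mathcal B_T(z)$.*

*Proof.* We have $u_i^2\le-\log(1-u_i^2)=\log(v_i/v_{i-1})+\log(1/\theta_i)$. Telescoping, Jensen's inequality, (5) and (6) give
$$\sum_{i\le t}\mathbb Eu_i^2\le2\Lambda+\underline\theta^{-1}\sum_{i\le t}\rho_i.$$
Since $u_j^2\le1$,
$$\sum_{i\le t}\Omega_i\le(1-\gamma)\sum_{l\ge0}\gamma^l\Big(l+\sum_{i\le t}u_i^2\Big)=\frac\gamma{1-\gamma}+\sum_{i\le t}u_i^2.$$
Hence $\sum_{i\le t}\mathbb E\omega_i\lesssim\Lambda+\sum_{i\le t}\rho_i$ for every $t\le T$. Bound $z$ by the non-increasing sequence $z^*$ and sum by parts. ∎

**Lemma 11.** *Almost surely, $\sum_{t,k}\chi_tW_{t,k}h_{t,k}u_{t,k}\le\Delta+CL\sum_t\chi_t^2\|u_t\|^2$.*

*Proof.* Smoothness gives $\sum_t\langle h_t,\delta_t\rangle\le\Delta+\frac L2\sum_t\|\delta_t\|^2$. By (2), (R2) and Cauchy–Schwarz,
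$$\|\delta_t\|^2\lesssim\sum_{i\le t}\gamma^{t-i}\chi_i^2\|u_i\|^2.\tag{7}$$
Substitute (2) into $\sum_t\langle h_t,\delta_t\rangle$, and replace $h_t$ by $h_i$ in the $i$-th term. The result is the left side of the lemma. The replacement changes the sum by at most
$$C_0L\sum_{i\le j<t}\gamma^{t-i}\chi_i\|u_i\|\|\delta_j\|\lesssim L\sum_i\chi_i^2\|u_i\|^2+L\sum_j\|\delta_j\|^2.$$
Now apply (7). ∎

Next we use the predictable denominator of [15], with a free constant $c$ as in [9].

**Lemma 12.** *Fix a time, a coordinate and $c>0$, and omit the indices. Put*
$$D=\sqrt{\theta_tv_{t-1}/\rho_t+h^2+c^2},\qquad y=|h|/D,\qquad P=h^2/D.$$
*Then $\mathbb E_t[Whu]\ge(1-\beta)P-Cy\big(c\sqrt\omega+\sigma\omega^{1-1/p}\big)$.*

*Proof.* We may assume $h\ne0$. Let $V=\sqrt{\theta_tv_{t-1}/\rho_t+g^2}$, so that $g=uV$. Then
$$R:=hu-P=\frac hD\big(\zeta+u(D-V)\big),\qquad|D-V|=\frac{|c^2+h^2-g^2|}{D+V}\le c+|\zeta|(y+|u|).$$
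Since $\mathbb E_t\zeta=0$, it follows that
$$|R|\le y(c|u|+3|\zeta|),\qquad|\mathbb E_tR|\le y\,\mathbb E_t\big[c|u|+\tfrac12|\zeta|y^2+\tfrac32|\zeta|u^2\big].$$
On the event $\zeta h>0$ we have $|g|\ge|h|$, and hence $|u|\ge y$. Because $\zeta$ is centered,
$$y^2\,\mathbb E_t|\zeta|=2y^2\,\mathbb E_t\big[|\zeta|1_{\{\zeta h>0\}}\big]\le2\,\mathbb E_t[|\zeta|u^2].$$

Let $\overline W=(1-\beta_t)\sum_{j=t}^TQ_{j,t}$, which is deterministic. We have $1-\beta\le W\le\overline W\lesssim1$. Also $\overline W-W\lesssim\Omega$, because $1-\prod_i\sqrt{1-u_i^2}\le\sum_iu_i^2$. The identity $Whu=WP+\overline WR-(\overline W-W)R$ now gives
$$\mathbb E_t[Whu]\ge(1-\beta)P-Cy\,\mathbb E_t\big[c|u|+|\zeta|\Omega\big].$$
Finally, $\mathbb E_t|u|\lesssim\sqrt\omega$. Hölder's inequality and $\Omega\le1$ give $\mathbb E_t[|\zeta|\Omega]\le\sigma\omega^{1-1/p}$. ∎

The next lemma yields the gain for $p>2$. It says that a gradient which has persisted for $n$ steps is already reflected in the denominator.

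**Lemma 13.** *Assume $p>2$, (W1) and (W2). Fix $t$ and a coordinate, and put*
$$n=n_t,\quad c=\sigma n^{1/p-1/2},\quad J_t=\{j:t-n/2<j<t\},\quad X=\sum_{j\in J_t}|h_{j+1}-h_j|.$$
*There is a random variable $Z\ge0$, determined before time $t$, such that $\mathbb Ee^Z\le2$ and*
$$\min\{|h_t|,\sigma\}\le CD(1+Z)/\sqrt n+X.$$

*Proof.* Let $M=\sigma n^{1/p}$, $\tilde h_j=\min\{|h_j|,M\}$ and $\tilde g_j=\min\{|g_j|,2M\}$. With the convention $\operatorname{sgn}0=1$,
$$\tilde g_j\ge\tilde h_j+\min\{\zeta_j\operatorname{sgn}h_j,\,M\}.$$
Moreover $\mathbb E_j(|\zeta_j|-M)_+\le\sigma^pM^{1-p}=M/n$, and this expectation is zero when $p=\infty$. Thus $\mathbb E_j\tilde g_j\ge\tilde h_j-M/n$.

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_j\exp\big((\mathbb E_j\tilde g_j-2\tilde g_j)/(4M)\big)\le1$. By iterated conditioning,
$$Z=\frac1{4M}\Big(\sum_{j\in J_t}(\mathbb E_j\tilde g_j-2\tilde g_j)\Big)_+$$
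satisfies $\mathbb Ee^Z\le2$.

By (W2), $\sum_{J_t}g_j^2\le C_1D^2$. Also $M=c\sqrt n\le D\sqrt n$ and $\tilde h_t\le D$. Therefore
$$\tilde h_t+\sum_{J_t}\tilde h_j\le D+M+2\sum_{J_t}|g_j|+4MZ\lesssim\sqrt n\,D(1+Z).$$
The left side has at least $n/2$ terms, each at least $\tilde h_t-X$. Since $M\ge\sigma$, the claim follows. ∎

**Lemma 14.** *Let $e_t=\alpha_t\|h_t\|^2/U_t$. In the setting of Theorem 2 or Theorem 3, $\sum_{t\le T}\mathbb Ee_t\lesssim\mathcal E_T$.*

*Proof.* We apply Lemma 12 with a constant $c=c_t$ that depends on the setting.

*Setting of Theorem 2.* Assumption (A4) holds with $q$ in place of $p$. Take $c=\varphi_t$. Since $1-1/q\le1/2$,
$$\sigma\omega^{1-1/q}=c\sqrt\rho\,(\omega/\rho)^{1-1/q}\le c(\sqrt\rho+\sqrt\omega).$$
Lemma 12, Young's inequality and $cy^2\le P$ give
$$\tfrac{1-\beta}2P\le\mathbb E_t[Whu]+C\varphi_t(\omega+\rho).\tag{8}$$

*Setting of Theorem 3.* Take $c$ as in Lemma 13. We claim that
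$$\tfrac{1-\beta}2P\le\mathbb E_t[Whu]+C\big(c\omega(1+Z)+X^2/c\big).\tag{9}$$
By Young's inequality, any fixed multiple of $yc\sqrt\omega$ is at most $\frac{1-\beta}4P+Cc\omega$. If $|h|\ge C_2\sigma$ with $C_2$ large enough, the other error term in Lemma 12 is at most $Cy\sigma\le\frac{1-\beta}4P$, and (9) follows. Otherwise Lemma 13 gives $|h|\lesssim D(1+Z)/\sqrt n+X$, and there are two cases.

- Suppose $X\le D(1+Z)/\sqrt n$. Then $y\sqrt n\lesssim1+Z$. Since $1/2\le1-1/p\le1$,
$$\sigma\omega^{1-1/p}=cn^{-1/2}(n\omega)^{1-1/p}\le c\sqrt\omega+c\sqrt n\,\omega,$$
and Lemma 12 gives (9).
- Suppose $X>D(1+Z)/\sqrt n$. Then $|h|\lesssim X$. Hence $P\lesssim X^2/c$ and $|\mathbb E_t[Whu]|\lesssim X\sqrt\omega\le c\omega+X^2/c$, which again gives (9).

We now bound the two error terms in (9). Since $x_+\le e^x$,
$$\mathbb E[\omega Z]\le\log(1/\rho)\,\mathbb E\omega+\mathbb E\big(Z-\log(1/\rho)\big)_+\le\log(1/\rho)\,\mathbb E\omega+2\rho.$$
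Next, $\sum_kX_{t,k}^2\le n_tL^2\sum_{j\in J_t}\|\delta_j\|^2$, and (W3) says $L\chi_tn_t\le C_1c_t$. If $j\in J_t$, then (W1) gives $t<2j$ and $n_t\le2n_j$. So each $j$ belongs to at most $n_j$ of the sets $J_t$. Using (7) and $n_j\le n_i(1+j-i)$ for $j\ge i$, we obtain
$$\sum_{t,k}\frac{\chi_tX_{t,k}^2}{c_t}\lesssim L\sum_jn_j\|\delta_j\|^2\lesssim L\sum_in_i\chi_i^2\|u_i\|^2\lesssim\sum_i\chi_ic_i\|u_i\|^2.$$

*Conclusion.* Multiply (8) or (9) by $\chi_t$, sum, and take expectations. Lemmas 11 and 10 give
$$\sum_{t,k}\chi_t\mathbb EP_{t,k}\lesssim\Delta+\sum_{t,k}(L\chi_t^2+\chi_t\varphi_t)(\mathbb E\omega_{t,k}+\rho_t)\lesssim\mathcal E_T.$$
In both settings $\sqrt{\rho_t}\,c_t\le\sigma$. Hence $\sqrt{\rho_t}D_{t,k}\le U_t$ by (6), and $e_t\le\sum_k\chi_tP_{t,k}$. ∎

### A.2 Lemmas for power schedules

For $p>2$ put $\nu=(s-r/2)/(3/2-1/p)$. Direct calculation gives
$$\frac{pr+(p-2)s}{3p-2}=\frac r2+\nu\Big(\frac12-\frac1p\Big)=s-\nu.\tag{10}$$

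**Lemma 15.** *Every power schedule has the following properties.*

*(a) If $r<1$, then $\Theta_{t,i}\le\exp(-c(t-i)t^{-r})$. If $r=1$, then $\Theta_{t,i}\lesssim(i+1)/t$. For $a>0$,*
$$\sum_{1\le i\le t}i^{-b}\Theta_{t,i}^a\lesssim t^{r-b}\qquad\text{if }r<1\text{ or }a-b>-1.$$

*(b) In dimension one, regard the $i$-th term of (2) as the movement caused by $g_i$. It has direction $-\operatorname{sgn}g_i$, and at step $i$ its size is at least $(1-\beta)\alpha_i|g_i|/\sqrt{v_i}$. The total movement caused by $g_1,\dots,g_j$ during all steps $t\ge j$ is $O(\chi_j)$.*

*Proof.* The bounds on $\Theta$ follow from $\rho_j\gtrsim t^{-r}$ for $j\le t$ and, when $r=1$, from $\theta_j\le j/(j+1)$ for large $j$. To bound the sum when $r<1$, split it at $i=t/2$. The first part decays faster than every power of $t$, and the second is dominated by a geometric series. When $r=1$, sum $i^{a-b}t^{-a}$.

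Part (b) follows from (2), $|u_i|<1$, and $\sum_{i\le j}\sum_{t\ge j}\gamma^{t-i}\chi_i\lesssim\chi_j$. ∎

A *scalar oracle* is an unbiased estimate of a derivative whose law depends only on the time and the query point, and whose $L^p$ norm is uniformly bounded. All scalar runs start at $0$. Put $a=1-s-\mu$, and note that $a\ge\max\{0,1-2s\}$.

**Lemma 16 (Ascent).** *Let $a'=0$ or $0<a'<a$. There are a function $F:\mathbb R\to\mathbb R$ with $F(0)=0$ and bounded Lipschitz derivative, a scalar oracle for $F$, and constants $c,C>0$ such that*
$$\mathbb P\big(F(x_t)\ge ct^{a'}-C\ \text{ for all }t\big)\ge\tfrac34.$$

*Proof.* If $a'=0$, take $F=0$. Otherwise $\mu<1-s$, and we distinguish three cases.

The last two cases use a rare-event oracle in the spirit of [3]. Let $p'$ be the conjugate exponent of $p$, and let $0<k\le1$. The oracle $\mathcal M(k)$ returns $-k$ with probability $1-k^{p'}$. Otherwise it returns the *spike* $-k+(F'(x)+k)k^{-p'}$. It is unbiased, and $\|g+k\|_{L^p}=|F'(x)+k|/k$. Its $L^p$ norm is therefore bounded wherever $|F'(x)|\lesssim k$.

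**Case 1: $\mu=s$.** Here $s<1/2$ and $a=1-2s$. We fit a function to a prescribed trajectory, as in [9, 16]. Run the algorithm on $g_t=-t^{-s}$. Lemma 15 gives $v_t\lesssim t^{-2s}$ and then $x_{t+1}-x_t\gtrsim t^{-s}$.

Let $F'$ equal $-t^{-s}$ at $x_t$ and $3t^{-s}$ at $(x_t+x_{t+1})/2$. Interpolate linearly, and put $F'=-1$ on $(-\infty,0]$. Then $F'$ is bounded and Lipschitz, and exact gradients reproduce the run. Moreover
$$F(x_{t+1})-F(x_t)\ge t^{-s}(x_{t+1}-x_t)\gtrsim t^{-2s}.$$
Summing proves the claim.

**Case 2: $\mu=r(1-1/p)<s$.** Here $\mu<1/2$. Choose $r'>r$ so that $b=r'/p'$ satisfies $b<1/2$ and $1-s-b>a'$. If $r<1$, require also $r'<1$. Let
$$F'(x)=(1+x_+)^{-b/(1-s)}.$$
Consider first the auxiliary run that uses $\mathcal M(t^{-b})$ at every step. Spikes occur independently with probabilities $t^{-r'}$, and they have size $O(t^{r'})$. We show that $\liminf x_t/t^{1-s}>0$ almost surely.

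If $r=1$, there are almost surely finitely many spikes. Lemma 15(a) then gives $\sup_tt^{2b}v_t<\infty$, and Lemma 15(b) gives the assertion.

If $r<1$, choose $r''\in(r,r')$. Call $t$ *clean* if $(t-t^{r''},t]$ contains no spike. The probability that $t$ is not clean is $O(t^{r''-r'})$. At clean times, Lemma 15(a) gives $v_t\lesssim t^{-2b}$. Hence, by Lemma 15(b),
$$x_{t+1}\ge c\sum_{j\le t}\alpha_j-C\sum_{j\le t}\big(\alpha_j1_{\{j\text{ not clean}\}}+\chi_j1_{\{\text{spike at }j\}}\big).$$
After division by $j^{1-s}$, the terms of the last sum have summable expectations. By Kronecker's lemma, that sum is $o(t^{1-s})$ almost surely. This proves the assertion.

For suitable constants, it follows that $x_t\ge ct^{1-s}-C$ for all $t$ with probability at least $3/4$. On this event, $F'(x_t)\le C't^{-b}$ and $F(x_t)\ge c't^{1-s-b}-C'$. Define the actual oracle to be $\mathcal M(t^{-b})$ where $F'(x)\le C't^{-b}$, and exact elsewhere. It is a scalar oracle, and on this event its run equals the auxiliary run.

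**Case 3: $p>2$ and $\mu=s-\nu<\min\{s,\,r(1-1/p)\}$.** By (10) and $\mu<1/2$, we have $0<\nu<r<1$. Put $b_0=\nu/p'=s-r/2-\nu/2$, so that $a=1-r-2b_0$. Choose $r'\in(r,1)$ and $b\in(b_0,s-r/2)$ with $1-r'-2b>a'$. Define
$$t_l=\lceil l^{1/(1-r')}\rceil,\qquad k_l=t_l^{-b},\qquad n_l=\lceil t_l^\nu\rceil.$$
*Cycle $l$* consists of the steps $t_l\le t<t_{l+1}$. Its length is of order $t_l^{r'}$. Within this cycle, write $k=k_l$ and $n=n_l$. Let $\alpha,\rho,\chi$ be the parameter values at $t_l$, which are comparable to the values throughout the cycle. As $l\to\infty$,
$$\chi=o(k),\qquad k=o(\chi\sqrt n),\qquad nk^{p'}=O(l^{-\delta})\ \text{ for some }\delta>0.\tag{11}$$

*Construction.* Place adjacent half-open intervals, called *stairs*, of lengths $k_1,k_2,\dots$ from left to right. Their total length is infinite. On the left half of stair $i$, called its *landing*, put $F'=0$. On the right half, let $F'$ be a symmetric tent of height $k_i$. Put $F'=0$ to the left of stair 1. Then $F'$ is bounded and $4$-Lipschitz, and $F$ rises by $k_i^2/4$ over stair $i$.

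Place the origin at the left end of stair $l_0$, where $l_0$ is large. The constants in the induction below do not depend on $l_0$. During the first $n_l$ steps of cycle $l\ge l_0$, use $\mathcal M(k_l)$ on the stairs with index in $[l/2,l+1]$. In all other situations use exact gradients. On those stairs $F'\lesssim k_l$, so this is a scalar oracle. The iterate stays at $0$ until time $t_{l_0}$.

Let $N_l$ be the number of spikes in cycle $l$. By (11) and Markov's inequality, $\sum_{l\ge l_0}N_l/l\le1/10$ with probability at least $3/4$. We work on this event, on which $\sum_{j\le l}N_j\le l/10$ for every $l$. Let $i_l$ be the index of the stair containing $x_{t_l}$. We prove by induction that
$$l-3\sum_{j<l}N_j\le i_l\le l+1,\qquad v_{t_l-1}\le\rho_{t_l}n_lk_l^2.\tag{12}$$
For $l=l_0$ this follows from Lemma 15(a). Assume it for $l$.

*Range of the iterate.* On stairs above $l+1$, all gradients in cycle $l$ are non-negative. By Lemma 15(b) and $\chi=o(k)$, the index stays at most $l+2$ through time $t_{l+1}$.

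Every landing in this range has width at least a constant times $k$. On a landing, every gradient other than a spike is non-positive. By Lemma 15(b), the iterate can cross a whole landing leftward during the cycle only if a spike occurs on that landing. Over any part of the cycle, the index therefore falls by at most one plus the number of spikes in that part. In particular, it stays at least $i_l-1-N_l\ge l/2$.

*Progress.* If $N_l\ge1$, then $i_{l+1}\ge i_l-1-N_l\ge i_l+1-3N_l$.

If $N_l=0$, the index reaches $\min\{i_l+2,l+2\}$ within $n$ steps. Otherwise all $n$ gradients would equal $-k$, and $v_t\lesssim\rho nk^2$ would hold during these steps. By Lemma 15(b), the iterate would advance by at least $c\chi\sqrt n-O(\chi)$. By (11) this exceeds the length of two stairs, a contradiction. Hence $i_{l+1}\ge\min\{i_l+1,l+1\}$. In both cases, the first part of (12) holds for $l+1$.

*Decay of $v_t$.* Let $I$ be the set of steps of the cycle after the first $n$. On $I$ there are no spikes, and $0\le g_t\lesssim k$. The index falls by at most one, so the net leftward movement is $O(k)$. Earlier gradients cause a movement of $O(\chi)$. Lemma 15(b) therefore gives
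$$\sum_{t\in I}\alpha g_t/\sqrt{v_t}\lesssim k.$$
Now iterate the inequality $\sqrt{v_t}\le\sqrt{\theta_tv_{t-1}}+\rho_tg_t^2/\sqrt{v_t}$ over $I$. All gradients so far are bounded by a power of $t_l$, so
$$\sqrt{v_{t_{l+1}-1}}\lesssim t_l^{\,C}\exp(-ct_l^{r'-r})+\sqrt\rho\,k^2/\chi=o(\sqrt{\rho n}\,k)$$
by (11). For large $l_0$, this completes the induction.

Throughout cycle $l$ the index is at least $l/2$. Hence
$$F(x_t)\ge\tfrac14\sum_{i<l/2}k_i^2-C\ge ct^{1-r'-2b}-C.$$
Enlarging $C$ covers the times before $t_{l_0}$. ∎

**Lemma 17 (Slow descent).** *Let $b_1,b_2\ge0$ satisfy $b_1>1-s-w$ and $b_2>1/2-s$. For every $\lambda\in(0,1]$, the function $y\mapsto\lambda y$ has a scalar oracle whose run satisfies*
$$\mathbb P\big(|y_t|\le C(\lambda t^{b_1}+t^{b_2})\ \text{ for all }t\big)\ge\tfrac34.$$
*Both $C$ and the moment bound are independent of $\lambda$.*

*Proof.* We take independent gradients and split them as $g_t=g_t'+g_t''$.

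If $p\ge2$, let $g_t\in\{-1,1\}$ have mean $\lambda$, and put $g_t'=\lambda$. Then $v_t$ is deterministic and at least $\min\{1,\epsilon\}$. Let $\mathcal G$ be the trivial $\sigma$-field.

If $p<2$, then with probability $\rho_t$ let $(g_t',g_t'')=(0,\pm\rho_t^{-1/p})$, with a fair sign. Otherwise let $(g_t',g_t'')=(\lambda/\theta_t,0)$. The mean is $\lambda$, and $\mathbb E|g_t|^p\le1+\underline\theta^{-p}$. Let $\mathcal G$ record which alternative occurs at every time. Considering the two alternatives separately gives
$$\mathbb Ev_t^{-1/2}\le\sqrt{\theta_t}\,\mathbb Ev_{t-1}^{-1/2}+\rho_t^{1/2+1/p}.$$
Unrolling this and applying Lemma 15(a) yields $\mathbb Ev_t^{-1/2}\lesssim t^{-w}$.

In both cases, therefore,
$$|g_t'|\lesssim\lambda,\qquad\mathbb Ev_t^{-1/2}\lesssim t^{-w},\qquad\mathbb E\big[(g_t'')^2/v_t\big]\lesssim1.$$
Every $v_t$ is $\mathcal G$-measurable. Given $\mathcal G$, the $g_t''$ are independent and centered.

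Split the momentum linearly into the parts due to $g'$ and $g''$. The first part contributes at most $C\lambda t^{b_1}\sum_{j\ge1}j^{-b_1}\alpha_jv_j^{-1/2}$ to $|y_{t+1}|$. This series has bounded expectation, because $b_1+s+w>1$.

The second part contributes $-\sum_{l<t}M^{(l)}_{t-l}$ to $y_{t+1}$, where
$$M_t^{(l)}=\sum_{i\le t}\frac{\alpha_{i+l}(1-\beta_i)\beta_{i+1}\cdots\beta_{i+l}}{\sqrt{v_{i+l}}}\,g_i''.$$
Given $\mathcal G$, this is a martingale in $t$. By (R2), its $i$-th coefficient is at most $C_0\gamma^l\alpha_i/\sqrt{v_i}$. Summation by parts and Doob's inequality give
$$\mathbb E\sup_t\frac{|M_t^{(l)}|}{t^{b_2}}\le2\,\mathbb E\sup_t\Big|\sum_{i\le t}\frac{M_i^{(l)}-M_{i-1}^{(l)}}{i^{b_2}}\Big|\lesssim\gamma^l\Big(\sum_ii^{-2b_2-2s}\Big)^{1/2}\lesssim\gamma^l.$$
Sum over $l$ and apply Markov's inequality. ∎

## B Proofs of the Main Results

### B.1 Proof of Proposition 1

Expand $m_t=\sum_{i\le t}(1-\beta_i)\beta_{i+1}\cdots\beta_t\,g_i$. Since $1-u_j^2=\theta_jv_{j-1}/v_j$, we have $v_i/v_t=\Theta_{t,i}^{-1}\prod_{j=i+1}^t(1-u_j^2)$. Together with $\alpha_ig_i/\sqrt{v_i}=\chi_iu_i$, this gives (2). ∎

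### B.2 Proof of Theorems 2 and 3

Lemma 14 gives $\mathbb E[\|h_\tau\|^2/U_\tau]\lesssim\mathcal E_T/A$. By Hölder's inequality,
$$\Big(\mathbb E\|h_\tau\|^{\frac{2q}{q+1}}\Big)^{\frac{q+1}q}\le\mathbb E\big[\|h_\tau\|^2/U_\tau\big]\,(\mathbb EU_\tau^q)^{1/q}.$$
With (5), this proves (4).

For (3), we bound the denominator by the descent terms, as in [5, 13]. Put $Y_t=\sum_{i\le t}\rho_i\sqrt{\Theta_{t,i}}\,e_i/\alpha_i$. By (5), $H_t^2\le U_tY_t$. Thus $H_t\le(U_t+Y_t)/2$, and so $U_t\le2U_t'+Y_t$. Cauchy–Schwarz now gives
$$(\mathbb E\|h_\tau\|)^2\lesssim\frac{\mathcal E_T}A\,(S+\mathbb EY_\tau).\tag{13}$$
Finally, $\sum_t\alpha_tY_t\le K\sum_ie_i$, so $\mathbb EY_\tau\lesssim K\mathcal E_T/A$. ∎

### B.3 Proof of Corollary 5

Let $n=\min\{1/\rho,(\sigma/(L\chi))^{2/3}\}\ge1$ and $n_t=\min\{t,n\}$. Conditions (W1)–(W3) hold with $C_1$ depending only on $\underline\theta$. We have $K\le2$, $A=T\alpha$ and $\Lambda=O(\log T)$. Hence
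$$\mathcal E_T/A\longrightarrow d\big(L\alpha+\sigma\sqrt{\rho/n}\,\log(e/\rho)\big).$$
The limit is at most $2\Phi$, because $L\alpha\le(\sigma^2L\alpha\rho)^{1/3}$. Apply Theorem 3. ∎

### B.4 Proof of Theorem 6

Let $T\ge2$. We have $A\asymp T^{1-s}$, and Lemma 15(a) gives $S\lesssim T^w$. Also $\Lambda\lesssim\log T$. For $z_t=t^b$, considering the two signs of $b$ gives
$$\mathcal B_T(z)\lesssim(1+T^{1-r+b})\log T.$$

If $p\le2$ or $r\ge2s$, use $\varphi$ from Theorem 2. In this case $\min\{1-s,\,s,\,r(1-1/q)\}=\mu$. Otherwise use Theorem 3 with $n_t=t^{\min\{r,\nu\}}$. Conditions (W1) and (W3) are immediate, and (W2) holds because the sum of $\rho_j$ over each window is bounded. By (10), both cases give
$$\mathcal E_T\lesssim T^{1-s-\mu}\log^2T.$$

By (13), it remains to show that $\mathbb EY_\tau\lesssim1$. If $r<1$, Lemma 15(a) gives $\sum_{t\ge i}\sqrt{\Theta_{t,i}}\lesssim i^r$. Thus $K\lesssim1$, which suffices because $\mu>0$.

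If $r=1$, then $Y_t\lesssim t^{-1/2}\sum_{i\le t}i^{s-1/2}e_i$. Split this sum into dyadic blocks and apply Lemma 14 at the end of each block:
$$\mathbb EY_t\lesssim t^{-1/2}\sum_{1\le2^j\le2t}(j+1)^2\,2^{j(1/2-\mu)}\lesssim1.\qquad∎$$

### B.5 Proof of Theorem 7

**Choice of exponents.** If $a=0$, put $a'=0$. Otherwise take $a'\in(0,a)$ sufficiently close to $a$. Note that $1-s-w=a+\kappa$ and $a\ge1/2-s$.

For (i), require $a'>a-\eta/2$, and set
$$b_1=a'+\kappa+\eta,\qquad b_2=a'+\eta/2,\qquad\lambda^2=c_1T^{-\kappa-\eta}.$$

For (ii), set $b_1=b_2=a'$ and $\lambda^2=c_1$. We need $a'>a+\kappa$ and $a'>1/2-s$. The first can be arranged because $\kappa<0$. For the second, $a\ge\max\{0,1-2s\}>1/2-s$ when $s\ne1/2$. When $s=1/2$, we have $\mu<w<1/2$, so again $a>1/2-s$.

In both cases Lemma 17 applies. Run the scalar processes of Lemmas 16 and 17 independently, and take $c_1$ small enough, independently of $T$. With probability at least $1/2$,
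$$F(x_t)+\lambda y_t+C_*\ge1,\tag{14}$$
for all $t\le T$ in case (i) and for all $t$ in case (ii). Here $C_*$ is one plus the constant $C$ of Lemma 16.

**The objective.** We couple the two coordinates through a one-sided Huber function, so that ascent in one offsets descent in the other. Kim and Fan [13] use this device with an affine argument. Let $\psi(u)=\int_0^u\min\{1,v_+\}\,dv$ and
$$f(x,y,z)=\psi\big(F(x)+\lambda y+C_*\big)-\arctan z.$$
Start at the origin. The initial gap, the gradient norm and the Lipschitz constant of $\nabla f$ are bounded uniformly over $\lambda\in(0,1]$.

**The oracle.** The third coordinate always receives its exact derivative. Its iterates therefore form a deterministic, strictly increasing sequence $z_t$, and the query point reveals the time.

At a point $(x,y,z_t)$ with $F(x)+\lambda y+C_*\ge1$, the first two partial derivatives are $F'(x)$ and $\lambda$. There, return independent samples from the two scalar oracles for time $t$. At all other points return the exact gradient. This rule has the form $g(\cdot,\xi_t)$ with i.i.d. uniform samples $\xi_t$. It is unbiased and has a uniformly bounded $L^p$ norm.

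On the event (14), induction shows that the first two coordinates follow the two scalar runs. Hence $\|\nabla f\|\ge\partial_yf=\lambda$ at every iterate in question. This proves both statements. ∎
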